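\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,natbib,mathptmx}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{claim}{Claim}
\newcommand{\E}{\mathbb E}
\newcommand{\Rev}{\operatorname{Rev}}
\newcommand{\OPT}{\operatorname{OPT}}
\newcommand{\RD}{\underline R^{\mathrm{DIC}}}
\newcommand{\RB}{\overline R^{\mathrm{BIC}}}

\title{Revenue Guarantee Equivalence beyond the Expected Highest Value:
Moment Information and Its Limits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A seller faces i.i.d.\ bidders with values in $[0,1]$. Bachrach, Chen,
Talgam-Cohen, Yang, and Zhang show that, if she knows the expected highest
value, a second-price auction with a random reserve guarantees the worst-case
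optimal Bayesian revenue. We prove the same conclusion for every consistent
family of moment constraints on the order statistics that satisfies a
monotonicity condition and an interval condition. This covers a known mean and
variance of the highest value, together with arbitrarily many upper bounds on
integer moments of any order statistics. The equivalence also has limits. If
the seller's information consists of exact expected order statistics, at least
two of them below the highest, then on an open set of data every
dominant-strategy mechanism falls short of the Bayesian benchmark.
(JEL C72, D44, D82.)
\end{abstract}

\section{Introduction}

When values are independent and their distribution is known, a seller loses
nothing by insisting on dominant strategies \citep{myerson}. \citet{bctyz},
henceforth BCTYZ, give this fact a distributionally robust form. They compare
the \textit{maxmin DIC revenue}, which is the best guarantee of a
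dominant-strategy incentive compatible mechanism, with the \textit{minmax BIC
revenue}, which is the optimal Bayesian incentive compatible revenue under the
least favorable feasible distribution. They call equality of the two
\textbf{robust DIC--BIC equivalence}. Their main theorem establishes it for
i.i.d.\ bidders when the seller knows the expected highest value, and shows that
a second-price auction with a random reserve (SPA-RR) attains the common value.
They also establish it when she knows any other single expected order statistic,
or the top two.

Each of these results rests on a saddle point computed for one or two given
numbers. A seller with records of past auctions may know more, such as the
dispersion of the highest bid or bounds on the lower bids. We ask how much
information the equivalence can accommodate, and whether it ever breaks down.

Our main result extends the equivalence, and the optimality of an SPA-RR, to
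every consistent \textit{admissible} family of constraints, finite or infinite
(Theorem~\ref{t:main}). Admissibility requires that lower-ranked values be
constrained only from above and that an interval condition, akin to Myerson's
regularity, hold. For example, the seller may know the mean and the variance of
the highest value, along with any upper bounds on integer moments of the order
statistics or of a single bidder's value (Corollary~\ref{c:examples}). The
number of bidders is arbitrary.

The proof does not compute a saddle point. As BCTYZ point out, the i.i.d.\ joint
distributions form a nonconvex set, which obstructs the usual minimax argument.
We observe that the problem becomes convex if Nature chooses the distribution of
the \textit{highest} value and the seller chooses an SPA-RR. This restricted game
has a value. We then show that, under admissibility, Nature's equilibrium
distribution in a penalized version of the game needs no ironing above the
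monopoly price. No Bayesian mechanism can therefore improve on a reserve price.

We next consider exact knowledge of lower-ranked statistics. Suppose the seller
knows the expected highest and $k$th-highest values, with $k\ge3$. In the
interior of the feasible range, an SPA-RR attains the Bayesian benchmark if and
only if the latter expectation is at most an explicit threshold, and we give the
reserve distribution in closed form (Theorem~\ref{t:pair}). We do not determine
whether another dominant-strategy mechanism attains the benchmark above the
threshold.

Finally, suppose the seller knows the expectations of a set of order statistics
that includes two ranks below the first. Then the equivalence fails on an open
set of data (Theorem~\ref{t:fail}). In particular, the result of BCTYZ for the
top two ranks does not extend to the top three. Table~\ref{tab} collects these
findings.

\begin{table}[htbp]
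\centering\small
\begin{tabular}{@{}lcc@{}}
\toprule
Seller's information & Equivalence & Attained by an SPA-RR\\
\midrule
Admissible, e.g.\ mean and variance of $v_{(1)}$ & Yes & Yes\\
$\E[v_{(1)}]$ and $\E[v_{(k)}]$, $k\ge3$, low competition & Yes & Yes\\
$\E[v_{(1)}]$ and $\E[v_{(k)}]$, $k\ge3$, high competition & Open & No\\
Expected order statistics, two or more of rank $\ge2$ & Not always & Not always\\
\bottomrule
\end{tabular}
\caption{Results for i.i.d.\ values in $[0,1]$}\label{tab}
\end{table}

After a review of related work, Section~2 sets up the model. Section~3 proves
the main theorem. Section~4 treats the highest value paired with one lower rank,
and Section~5 treats several lower ranks. Appendix~A supplies the remaining
proofs.

The closest paper is BCTYZ, whose model and benchmarks we adopt. Our revenue
formula is a form of their CDF-based representation, and
Theorem~\ref{t:pair}(i) extends their low-competition construction from the
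second rank to any rank. Pointwise optimization over the CDF also underlies the
work of \citet{abb1,abb2} on minimax regret, which \citet{anun} extends to
several units. The weighted regret objective in that line of work is the
Lagrangian of the problem with a known expected highest value. Those papers also
extend their guarantees to mixtures of i.i.d.\ distributions, as we do in
Corollary~\ref{c:mix}.

A second group of papers places moment constraints on an individual value.
\citet{carrasco} allow several moments with a single buyer. With a known mean,
\citet{bt} show that an SPA-RR is optimal for two bidders but does not form a
saddle point for more. \citet{suz} studies deterministic reserves.
\citet{cy} characterize the distribution that minimizes optimal revenue given
the mean; the worst case in Theorem~\ref{t:pair}(ii) has the form found there
and in \citet{abb2}. Lastly, \citet{tw} assume that the whole distribution of
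one order statistic is known. With i.i.d.\ bidders this identifies the prior, so
the ambiguity in their model comes from asymmetry.

\section{Model}

\subsection{Auction Environment}

One good is offered to $n\ge2$ bidders, whose private values are i.i.d.\ with a
Borel distribution $F$ on $[0,1]$. Write $v_{(1)}\ge\dots\ge v_{(n)}$ for the
order statistics and $m_k(F):=\E_F[v_{(k)}]$. Distributions carry the topology
of weak convergence. The \textit{tail} $S(x):=\Pr_F(v_1\ge x)$ is nonincreasing
and left-continuous, and
\[
\Pr\nolimits_F(v_{(k)}\ge x)=B_k(S(x)),\qquad
B_k(q):=\sum_{j=k}^n\binom nj q^j(1-q)^{n-j}.
\]
We have $B_1'(q)=n(1-q)^{n-1}$ and
\begin{equation}\label{e:B}
\frac{B_k'(q)}{B_1'(q)}=\binom{n-1}{k-1}\Bigl(\frac q{1-q}\Bigr)^{k-1},
\qquad B_1(q)-B_2(q)=qB_1'(q).
\end{equation}

The second-price auction with reserve $r\in[0,1]$ collects
$r\mathbf 1\{v_{(1)}\ge r\}+(v_{(2)}-r)^+$. Its expected revenue, and that of
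the SPA-RR with reserve distribution $H$, are
\begin{equation}\label{e:rho}
\rho(r,F):=rB_1(S(r))+\int_r^1B_2(S(x))\,dx,\qquad
\Rev(H,F)=\int\rho(r,F)\,dH(r).
\end{equation}
As a function of $r$, $\rho$ is upper semicontinuous, left-continuous, and
continuous at $0$. Where $S$ is differentiable, \eqref{e:B} gives
\begin{equation}\label{e:rhoprime}
\partial_r\rho(r,F)=B_1'(S(r))\,\bigl(rS(r)\bigr)'.
\end{equation}

\subsection{Information}

A \textit{statistic} is a function
\[
s(v)=\psi(v_{(1)})-\sum_{k=2}^n\chi_k(v_{(k)}),
\]
where $\psi,\chi_2,\dots,\chi_n\in C^1[0,1]$ and each $\chi_k$ is nondecreasing.
The function $\psi$ need not be monotone. Define
\[
\theta_s(x,z):=\psi'(x)-\sum_{k=2}^n\binom{n-1}{k-1}\chi_k'(x)z^{k-1}.
\]
We say that $s$ satisfies the \textit{interval condition} if, for all $0<c<a<1$
and $h>0$, the set
\begin{equation}\label{e:interval}
\Bigl\{x\in(a,1]:\ \theta_s\Bigl(x,\frac c{x-a}\Bigr)-\frac h{x-a}\ge0\Bigr\}
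\end{equation}
is an interval, possibly empty. A nonempty family $\mathcal S$ of statistics is
\textit{admissible} if every finite nonnegative combination of its members
satisfies the interval condition. Its feasible set is
\[
\mathcal F(\mathcal S):=\{F:\ \E_F[s]\ge0\text{ for all }s\in\mathcal S\}.
\]
Constants are absorbed in $\psi$, and an equality about $v_{(1)}$ is written as
two inequalities.

Sections 4 and 5 use a second kind of information. For a nonempty set of ranks
$K\subseteq\{1,\dots,n\}$ and data $m\in\mathbb R^K$, let
\[
\mathcal F_K(m):=\{F:\ m_k(F)=m_k\text{ for all }k\in K\}.
\]
The data are \textit{feasible} if this set is nonempty.

\subsection{Robust DIC--BIC Equivalence}

Let $\mathcal D$ be the set of direct mechanisms, possibly randomized, that are
DIC and ex-post individually rational. Let $\OPT(F)$ be the optimal revenue
under $F$ among BIC and interim individually rational mechanisms. For a nonempty
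feasible set $\mathcal F$,
\[
\RD(\mathcal F):=\sup_{M\in\mathcal D}\inf_{F\in\mathcal F}\Rev(M,F)
\ \le\ \inf_{F\in\mathcal F}\OPT(F)=:\RB(\mathcal F).
\]
Robust DIC--BIC equivalence means equality. A mechanism \textit{attains the
Bayesian benchmark} if its worst-case revenue over $\mathcal F$ equals
$\RB(\mathcal F)$.

We use the theorem of \citet{myerson} in its revenue-curve form \citep{br}; see
\citet{ms} for distributions without densities. For $q\in(0,1]$ let
$Q(q):=\max\{x:S(x)\ge q\}$, so that $m_k(F)=\int_0^1QB_k'\,dq$. The
\textit{revenue curve} $J(q):=qQ(q)$, with $J(0)=0$, is left-continuous and
upper semicontinuous. Let $\widehat J$ be its least concave nondecreasing
majorant. Then
\begin{equation}\label{e:myerson}
\OPT(F)=n(n-1)\int_0^1\widehat J(q)(1-q)^{n-2}dq
=\int_0^1\frac{\widehat J(q)}q\,B_2'(q)\,dq.
\end{equation}
Let $q^*$ be the smallest maximizer of $J$. The function $\widehat J$ is
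continuous, satisfies $\widehat J(q)\le q$, equals $J(q^*)$ on $[q^*,1]$, and is
affine on each component of the open set $\{J<\widehat J\}$. Two standard
consequences are proved in Appendix~\ref{a:opt}.

\begin{lemma}\label{l:opt}
(i) $\OPT$ is lower semicontinuous. (ii) If $J=\widehat J$ on $[0,q^*]$, then
$\OPT(F)=\max_r\rho(r,F)$.
\end{lemma}

\subsection{Discussion of the Informational Constraints}

Monotonicity of the $\chi_k$ means that a statistic can cap competition but
cannot guarantee it. To interpret the interval condition, take
$s=\psi(v_{(1)})$ and view $\psi'$ as a demand curve. The condition says that
the profit $(x-a)\psi'(x)$ is single-peaked where it is positive, for every unit
cost $a$. It restricts the statistics that the seller tracks; we impose no
regularity on $F$.

\section{Admissible Informational Environments}

\subsection{Statement of the Result}

\begin{theorem}\label{t:main}
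Let $\mathcal S$ be admissible, and suppose that
$\mathcal F=\mathcal F(\mathcal S)$ is nonempty. Then robust DIC--BIC
equivalence holds, and there are a reserve distribution $H^*$ and a distribution
$F^*\in\mathcal F$ such that
\[
\inf_{F\in\mathcal F}\Rev(H^*,F)=\RD(\mathcal F)=\RB(\mathcal F)=\OPT(F^*).
\]
\end{theorem}

\begin{corollary}\label{c:examples}
The conclusion of Theorem~\ref{t:main} holds whenever the seller's information
is consistent with some $F$ and takes one of the following forms.
\begin{itemize}
\item[(a)] The pair $(\E[v_{(1)}],\E[v_{(1)}^2])$ lies in a given closed convex
set, possibly a point. In addition, any of the moments $\E[v_{(k)}^p]$ and
$\E[v_1^p]$, for $1\le k\le n$ and $p=1,2,\dots$, may be bounded above.
\item[(b)] Two moments $\E[v_{(1)}^p]$ and $\E[v_{(1)}^{p'}]$ are known, for
real $1\le p<p'$. In addition, any of $m_2,\dots,m_n$ may be bounded above.
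\item[(c)] $\E[\psi(v_{(1)})]$ is bounded below for each $\psi$ in a family of
$C^1$ functions with $x\psi'(x)$ nondecreasing. In addition, any of
$m_2,\dots,m_n$ may be bounded above.
\end{itemize}
\end{corollary}

\begin{proof}[Proof of Corollary~\ref{c:examples}]
Take a nonnegative combination of the constraints, and let $f(x)$ be the
function that appears in \eqref{e:interval}.

(a) A closed convex set is an intersection of half-planes, and
$\E[v_1^p]=\frac1n\sum_k\E[v_{(k)}^p]$. So $f$ is an affine function minus a
nonnegative combination of terms $x^{i}(x-a)^{-j}$ with integers $i,j\ge0$. For
$x>a$, each term is a series in integer powers of $x$ with nonnegative
coefficients, and is therefore convex. Hence $f$ is concave.

(b) Put $y=x^{p'-p}$. By the same expansion, $x^{1-p}f(x)$ is an affine function
of $y$ minus a nonnegative combination of negative powers of $y$. It is thus
concave in $y$.

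(c) The function $xf(x)$ is nondecreasing, because $x(x-a)^{-j}$ decreases for
$j\ge1$.

In each case $\{f\ge0\}$ is an interval.
\end{proof}

The environment of Theorem~1 of BCTYZ is case (a) with only $\E[v_{(1)}]$
restricted. They obtain closed forms there, whereas Theorem~\ref{t:main} asserts
existence. Its proof has two parts. Proposition~\ref{p:saddle} finds a saddle
point of a penalized game in which the seller chooses only a reserve.
Proposition~\ref{p:iron} shows that this restriction costs her nothing.

\subsection{The Revenue Guarantee of the SPA-RR}

Let $G$ be the distribution of $v_{(1)}$, with tail $g=B_1\circ S$. The map
$F\mapsto G$ is a homeomorphism of the set of distributions on $[0,1]$ onto
itself, so we may let Nature choose $G$. Define $b_k:=B_k\circ B_1^{-1}$.

\begin{lemma}[Convexity in the distribution of the highest value]\label{l:convex}
Each $b_k$ is convex. For every reserve distribution $H$ and statistic $s$,
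\begin{align*}
\Rev(H,F)&=\int r\,g(r)\,dH(r)+\int_0^1H(x)\,b_2(g(x))\,dx,\\
\E_F[s]&=s(0,\dots,0)
+\int_0^1\Bigl[\psi'(x)g(x)-\sum_{k\ge2}\chi_k'(x)\,b_k(g(x))\Bigr]dx.
\end{align*}
Thus $\Rev(H,F)$ is convex in $G$, and $\E_F[s]$ is concave in $G$.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{l:convex}]
By \eqref{e:B}, $b_k'(B_1(q))=\binom{n-1}{k-1}(q/(1-q))^{k-1}$, which is
nondecreasing in $q$. The formulas follow from \eqref{e:rho} and Fubini's
theorem, and $g$ is linear in $G$.
\end{proof}

Given statistics $s_1,\dots,s_N$ and $\lambda\in[0,N]^N$, define
\[
\Pi_N(H,\lambda;F):=\Rev(H,F)+\frac1N\,m_2(F)-\sum_{i=1}^N\lambda_i\E_F[s_i].
\]
The small term $m_2(F)/N$ supplies a strict inequality needed in
Proposition~\ref{p:iron}.

\begin{proposition}\label{p:saddle}
There exist $H_N$, $\lambda^N$, and $F_N$ such that, for all $H$, all
$\lambda\in[0,N]^N$, and all distributions $F$ on $[0,1]$,
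\[
\Pi_N(H,\lambda;F_N)\le\Pi_N(H_N,\lambda^N;F_N)\le\Pi_N(H_N,\lambda^N;F).
\]
\end{proposition}

\begin{proof}[Proof of Proposition~\ref{p:saddle}]
We use the minimax theorem of \citet{fan}: if $X$ is a compact convex subset of
a Hausdorff topological vector space, $Y$ is convex, and a real function
$f(x,y)$ is convex and lower semicontinuous in $x$ and concave in $y$, then
$\min_x\sup_yf=\sup_y\min_xf$.

Let $X$ be the set of distributions $G$, and let $Y$ be the set of pairs
$(H,\lambda)$ with $H$ atomless. The payoff is affine in $(H,\lambda)$, and
convex in $G$ by Lemma~\ref{l:convex}. It is continuous in $G$, because weak
convergence implies convergence of tails outside a countable set. Let $w$ be the
value, and let $F_N$ attain the outer minimum.

By the continuity properties of $\rho$, the supremum of $\Rev(H,F_N)$ over
atomless $H$ is $\max_r\rho(r,F_N)$. Hence $\Pi_N(H,\lambda;F_N)\le w$ for every
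$(H,\lambda)$, atomless or not. Now take a sequence in $Y$ whose guarantees tend
to $w$, and let $(H_N,\lambda^N)$ be a limit point. Since $\rho(\cdot,F)$ is
bounded and upper semicontinuous, $\Rev(\cdot,F)$ is upper semicontinuous.
Therefore $\Pi_N(H_N,\lambda^N;F)\ge w$ for every $F$.
\end{proof}

\subsection{The Bayesian Upper Bound}

\begin{proposition}\label{p:iron}
Let the statistic $s$ satisfy the interval condition, and let $\varepsilon>0$.
Suppose that $H$ maximizes $\Rev(\cdot,F)$ over reserve distributions, and that
$F$ minimizes
\[
F'\mapsto\Rev(H,F')+\varepsilon m_2(F')-\E_{F'}[s]
\]
over all distributions on $[0,1]$. Then $\OPT(F)=\Rev(H,F)$.
\end{proposition}

\begin{proof}[Proof of Proposition~\ref{p:iron}]
We derive Nature's optimality condition and show that an ironing interval would
violate it.

\medskip\noindent\textbf{Step 1: Derive Nature's first-order condition.}

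Up to a constant, Nature minimizes $\int rg\,dH+\int_0^1\ell(x,g(x))\,dx$, where
\[
\ell(x,y):=(H(x)+\varepsilon)b_2(y)+\sum_{k\ge2}\chi_k'(x)b_k(y)-\psi'(x)y
\]
is bounded and convex in $y$. With $z(x):=S(x)/(1-S(x))$, its derivative at
$y=g(x)$ is
\[
D(x):=(n-1)(H(x)+\varepsilon)z(x)-\theta_s(x,z(x)).
\]
This expression is strictly increasing in the value of $z$. The function $D$ is
bounded below, is bounded on $\{g\le1/2\}$, and equals $+\infty$ where $S=1$.

Replace $G$ by $(1-\alpha)G+\alpha\delta_0$ and let $\alpha\downarrow0$. The
difference quotients of $\ell$ are monotone in $\alpha$, so optimality and
monotone convergence give $\int rg\,dH+\int Dg\,dx\le0$. Hence $D$ is
integrable. In particular,
\begin{equation}\label{e:less1}
S(x)<1\qquad\text{for every }x>0.
\end{equation}
Define the right-continuous function
\[
\Phi(x):=\int_{[0,x]}r\,dH(r)+\int_0^xD(r)\,dr.
\]
Mixing $G$ with $\delta_x$ in the same way, and using Fubini's theorem, gives
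$\Phi(x)\ge\int\Phi\,dG$ for every $x$. Thus $\Phi$ attains its minimum at
$G$-almost every point.

Call $x>0$ \textit{active} if $F$ assigns positive probability to
$[x,x+\delta)$ for every $\delta>0$. The same then holds for $G$, so $x$
minimizes $\Phi$ by right-continuity. For $x'<x$ it follows that
$\int_{(x',x]}r\,dH+\int_{x'}^xD\le0$. Letting $x'\uparrow x$ shows that $H$ has
no atom at $x$, so $D$ is left-continuous at $x$. Dividing by $x-x'$ then yields
\begin{equation}\label{e:foc}
\Phi(x)=\min\Phi\quad\text{and}\quad D(x)\le0
\qquad\text{for every active }x.
\end{equation}

\medskip\noindent\textbf{Step 2: Describe an ironing interval.}

By Lemma~\ref{l:opt}(ii), it suffices to show that $J=\widehat J$ on $[0,q^*]$.
Suppose not, and let $(q_1,q_2)\subseteq(0,q^*)$ be a component of
$\{J<\widehat J\}$. On this component $\widehat J(q)=c+\phi q$. This line
majorizes $J$ on $[0,1]$ and meets it at $q_1$ and $q_2$.

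We have $\phi>0$, since otherwise $q_1<q^*$ would maximize $J$. We have
$c\ge J(0)=0$. If $c=0$, then $J(q)\ge qQ(q_2)=\phi q$ on $(q_1,q_2)$, a
contradiction. So $c>0$, and hence $q_1>0$. Put
\[
l:=Q(q_2)=\phi+\frac c{q_2},\qquad u:=Q(q_1)=\phi+\frac c{q_1},
\qquad a:=\phi+c.
\]
Since $xS(x)\le J(S(x))\le c+\phi S(x)$,
\begin{equation}\label{e:below}
(x-\phi)S(x)\le c\qquad\text{for all }x.
\end{equation}
As $S(l)\ge q_2$ and $S(u)\ge q_1$, equality holds at $l$ and $u$, with
$S(l)=q_2$ and $S(u)=q_1$. By \eqref{e:below}, both points are active. The
inequality is strict on $(l,u)$, because equality there would give
$S(x)\in(q_1,q_2)$ and $J(S(x))=\widehat J(S(x))$. By \eqref{e:less1}, $q_2<1$,
so $0<c<a<l<u\le1$. In terms of $z$,
\begin{equation}\label{e:odds}
z(x)=\frac c{x-a}\ \text{ for }x\in\{l,u\},\qquad
z(x)<\frac c{x-a}\ \text{ for }x\in(l,u).
\end{equation}

\medskip\noindent\textbf{Step 3: Show that reserves just above $l$ are not used.}

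Let $r>l$ and $p:=S(r)<q_2$. From \eqref{e:rho}, the bound $S\ge p$ on $[l,r]$,
and \eqref{e:B},
\[
\rho(l,F)-\rho(r,F)\ge l\,[B_1(q_2)-B_1(p)]-(r-l)\,p\,B_1'(p).
\]
If $F$ has an atom at $l$, the right side has a positive limit as
$r\downarrow l$. Otherwise $p\to q_2$. By \eqref{e:below},
$(r-l)p\le(l-\phi)(q_2-p)$. Since $B_1$ is concave, the right side is then at
least
\[
(q_2-p)\bigl[l\,B_1'(q_2)-(l-\phi)B_1'(p)\bigr],
\]
and the bracket tends to $\phi B_1'(q_2)>0$. In both cases there is
$\delta\in(0,u-l)$ such that $\rho(r,F)<\rho(l,F)$ on $(l,l+\delta)$. Because
$H$ is a best response, $H(x)=H(l)$ on that interval.

\medskip\noindent\textbf{Step 4: Find a profitable deviation for Nature.}

Let $h:=(n-1)(H(l)+\varepsilon)c>0$. By \eqref{e:foc}, \eqref{e:odds}, and
$H(u)\ge H(l)$, both $l$ and $u$ belong to the set \eqref{e:interval}. By the
interval condition, so does all of $[l,u]$. For $x\in(l,l+\delta)$, Step~3 and
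the strict inequality in \eqref{e:odds} therefore give
\[
D(x)<\frac h{x-a}-\theta_s\Bigl(x,\frac c{x-a}\Bigr)\le0 .
\]
Since $H$ puts no mass on $(l,l+\delta)$, we obtain $\Phi(x)<\Phi(l)$ there.
This contradicts \eqref{e:foc}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:main}]
Choose a sequence $s_1,s_2,\dots$ in $\mathcal S$, with repetitions allowed,
that is dense in $\mathcal S$ in the supremum norm. It defines the same feasible
set. Take $(H_N,\lambda^N,F_N)$ from Proposition~\ref{p:saddle}. By
admissibility, Proposition~\ref{p:iron} applies with $s=\sum_i\lambda_i^Ns_i$
and $\varepsilon=1/N$, so $\Rev(H_N,F_N)=\OPT(F_N)$. For every
$F\in\mathcal F$,
\begin{equation}\label{e:chain}
\Rev(H_N,F)+\frac1N\ \ge\ \Pi_N(H_N,\lambda^N;F_N)\ \ge\
\OPT(F_N)+N\sum_{i=1}^N\max\{0,-\E_{F_N}[s_i]\}.
\end{equation}
The first inequality uses the feasibility of $F$ and the optimality of $F_N$.
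The second uses the optimality of $\lambda^N$.

Pass to a subsequence along which $H_N\to H^*$ and $F_N\to F^*$. Since
$\mathcal F$ is nonempty and the left side of \eqref{e:chain} is at most $2$, we
have $\E_{F_N}[s_i]\ge-2/N$ for $i\le N$. Thus $F^*\in\mathcal F$. Upper
semicontinuity of $\Rev(\cdot,F)$ and Lemma~\ref{l:opt}(i) turn \eqref{e:chain}
into $\Rev(H^*,F)\ge\OPT(F^*)$. Consequently,
\[
\OPT(F^*)\le\inf_{F\in\mathcal F}\Rev(H^*,F)\le\RD(\mathcal F)
\le\RB(\mathcal F)\le\OPT(F^*).\qedhere
\]
\end{proof}

\medskip\noindent\textit{Unobserved heterogeneity.}
The seller's statistics may be averages over markets with different value
distributions. The guarantee survives.

\begin{corollary}\label{c:mix}
Theorem~\ref{t:main} remains true, with the same $H^*$ and $F^*$, if Nature may
choose any mixture of i.i.d.\ distributions under which $\E[s]\ge0$ for all
$s\in\mathcal S$.
\end{corollary}

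\begin{proof}[Proof of Corollary~\ref{c:mix}]
Given such a mixture, let $\bar F$ be the distribution whose i.i.d.\ draws
produce the same distribution of $v_{(1)}$. By Lemma~\ref{l:convex} and Jensen's
inequality, $\bar F\in\mathcal F(\mathcal S)$, and the revenue of $H^*$ under
the mixture is at least $\Rev(H^*,\bar F)\ge\OPT(F^*)$. The distribution $F^*$
still provides the upper bound.
\end{proof}

\medskip\noindent\textit{A third exact moment.}
In Corollary~\ref{c:examples}(a), the upper bound on $\E[v_{(1)}^3]$ cannot be
replaced by an equality. Let $F$ put probability $q$ on $1$ and $1-q$ on $l$,
where $0<q<l<1$. The first three moments of $v_{(1)}$ determine $F$, because
$\E[(v_{(1)}-l)^2(1-v_{(1)})]=0$. By \eqref{e:myerson},
$\OPT(F)=1-(1-l)(1-q)^{n-1}$. This strictly exceeds
$\max_r\rho(r,F)=\max\{B_1(q),\,l+(1-l)B_2(q)\}$, so no SPA-RR attains the
Bayesian benchmark.

\section{Joint Information about Surplus and One Lower Rank}

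Fix $3\le k\le n$ and $\mu\in(0,1)$, and suppose that the seller knows
$m_1(F)=\mu$ and $m_k(F)=\eta$. By Jensen's inequality, feasibility requires
$b_k(\mu)\le\eta\le\mu$. Each endpoint pins down $F$, so we consider the
interior.

For $0<t\le p\le1$, let $F_{t,p}$ have tail $\min\{p,t/x\}$ on $(0,1]$, and
write $F_t:=F_{t,1}$ for the equal-revenue distribution. Let $t_\mu$ be the
unique solution of $m_1(F_t)=\mu$, and set $\bar\eta:=m_k(F_{t_\mu})$. For
$t<p<1$ and $a:=t/p$, define $H_{t,p}=0$ on $[0,a]$ and
\[
H_{t,p}(x):=\lambda\Bigl(\frac x{x-t}\Bigr)^{n-1}
\int_a^x\Bigl(\frac{r-t}r\Bigr)^{n-1}
\Bigl[1-\Bigl(\frac{a-t}{r-t}\Bigr)^{k-1}\Bigr]\frac{dr}r,
\qquad x\in(a,1],
\]
where $\lambda>0$ is chosen so that $H_{t,p}(1)=1$.

\begin{theorem}\label{t:pair}
Let $3\le k\le n$ and $\mathcal F=\mathcal F_{\{1,k\}}(\mu,\eta)$.
\begin{itemize}
\item[(i)] If $b_k(\mu)<\eta<\bar\eta$, then $F_{t,p}\in\mathcal F$ for some
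$t<p<1$, and
\[
\inf_{F\in\mathcal F}\Rev(H_{t,p},F)=\RD(\mathcal F)=\RB(\mathcal F)
=\OPT(F_{t,p})=1-(1-t)^n.
\]
\item[(ii)] If $\bar\eta<\eta<\mu$, then $\mathcal F$ is nonempty and no SPA-RR
attains the Bayesian benchmark.
\end{itemize}
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{t:pair}]
See Appendix~\ref{a:pair}.
\end{proof}

At $\eta=\bar\eta$, the worst case $F_{t_\mu}$ in Theorem~1 of BCTYZ is
feasible, so their auction attains the benchmark. Part (ii) contrasts with
$k=2$, where they show that the auction without a reserve is optimal in the
high-competition region. For $k\ge3$, Nature can lower that auction's revenue
without changing what the seller knows.

\section{Information about Several Lower Ranks}

With two or more exactly known lower ranks, the difficulty is no longer confined
to the second-price format.

\begin{theorem}\label{t:fail}
Suppose that $K\subseteq\{1,\dots,n\}$ contains at least two ranks other than
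$1$. Then there are $\delta>0$ and a nonempty open set of feasible data
$m\in\mathbb R^K$ on which $\RB(\mathcal F_K(m))>0$ and
\[
\RD(\mathcal F_K(m))\le(1-\delta)\,\RB(\mathcal F_K(m)).
\]
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{t:fail}]
See Appendix~\ref{a:fail}.
\end{proof}

The data describe thin markets, in which positive values are rare. To first
order, any dominant-strategy mechanism then offers a random price to the only
interested bidder. The distribution that minimizes optimal revenue has atoms,
and the seller must use prices just below them to deter smooth deviations.
Nature responds by lowering an atom slightly and restoring the statistics
elsewhere. A seller who knew the new distribution would lower her price, but a
committed seller loses sales.

\begin{corollary}\label{c:class}
The Bayesian benchmark for $\mathcal F_K(m)$ is attained by some SPA-RR for
every feasible $m$ if and only if $|K|=1$ or $K=\{1,2\}$. Among sets $K$ not of
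the form $\{1,k\}$ with $k\ge3$, the same condition characterizes robust
DIC--BIC equivalence for every feasible $m$.
\end{corollary}

\begin{proof}[Proof of Corollary~\ref{c:class}]
Necessity follows from Theorems~\ref{t:pair}(ii) and~\ref{t:fail}. For $|K|=1$
and $K=\{1,2\}$, BCTYZ (Sections 3 and 4) show that an SPA-RR, possibly with
zero reserve, attains the benchmark at interior data. Boundary data pin down a
point mass or a distribution on $\{0,1\}$, for which a deterministic reserve is
optimal.
\end{proof}

\appendix
\section{Omitted Proofs}

\subsection{Proof of Lemma~\ref{l:opt}}\label{a:opt}

(i) If $F_j\to F$, then $J_j\to J$ on a dense subset of $(0,1)$. The function
$\liminf_j\widehat J_j$ is concave and nondecreasing, and it majorizes $J$ on
that subset. By left-continuity of $J$, it majorizes $J$ everywhere, and hence
majorizes $\widehat J$. Apply Fatou's lemma to \eqref{e:myerson}.

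(ii) The case $q^*=0$ is trivial. Otherwise let $r=Q(q^*)$. Since $S(r)\ge q^*$,
\[
\rho(r,F)\ge rB_1(q^*)+\int_0^{q^*}(Q-r)B_2'\,dq
=J(q^*)B_1'(q^*)+\int_0^{q^*}\frac{J(q)}qB_2'(q)\,dq.
\]
As $B_1'(q^*)=\int_{q^*}^1B_2'(q)\,dq/q$, the right side equals
\eqref{e:myerson}. \qed

\subsection{Proof of Theorem~\ref{t:pair}}\label{a:pair}

\noindent\textbf{Part (i).} \textit{Parameters.} Let $p_\mu:=B_1^{-1}(\mu)$. For
$p\in[p_\mu,1]$, the expectation $m_1(F_{t,p})$ increases continuously and
strictly from $0$ to $B_1(p)\ge\mu$ as $t$ goes from $0$ to $p$. So
$m_1(F_{t,p})=\mu$ has a unique solution $t(p)$, which is continuous in $p$ and
satisfies $t(p)<p$ for $p>p_\mu$. Along this curve, $m_k$ equals $b_k(\mu)$ at
$p_\mu$ and $\bar\eta$ at $1$. It therefore equals $\eta$ at some interior $p$.

\medskip\noindent\textit{Validity of $H=H_{t,p}$.} Let $z(x):=t/(x-t)$ on
$[a,1]$ and $z(x):=z(a)$ on $(0,a)$. These are the odds $S/(1-S)$ under
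$F_{t,p}$. Differentiation gives, for $x\ne a$,
\begin{equation}\label{e:ode}
xH'(x)+(n-1)z(x)H(x)=\lambda\bigl[1-(z(x)/z(a))^{k-1}\bigr].
\end{equation}
Write the right side as $(n-1)z(x)h(x)$, where $h$ is nonnegative and
nondecreasing. With $Y(x):=(1-t/x)^{n-1}$, we have $Y(x)H(x)=\int_a^xh\,dY$ for
$x\ge a$, so $H\le h$. Then \eqref{e:ode} gives $H'\ge0$, and $H$ is an
absolutely continuous CDF.

\medskip\noindent\textit{Verification.} Define $\gamma>0$ by
$\gamma\binom{n-1}{k-1}z(a)^{k-1}=\lambda$. By Lemma~\ref{l:convex},
\[
\Rev(H,F)-\lambda m_1(F)+\gamma m_k(F)
=\int_0^1\bigl[(xH'-\lambda)g+Hb_2(g)+\gamma b_k(g)\bigr]dx.
\]
The integrand is convex in $g(x)$, and by \eqref{e:ode} its derivative vanishes
under $F_{t,p}$. So $F_{t,p}$ minimizes $\Rev(H,\cdot)$ on $\mathcal F$. By
\eqref{e:rhoprime}, every reserve in $[a,1]$ earns $B_1(t)$ under $F_{t,p}$.
Finally, $\widehat J(q)=\min\{q,t\}$, so \eqref{e:myerson} gives
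$\OPT(F_{t,p})=B_1(t)$.

\medskip\noindent\textbf{Part (ii).} \textit{Parameters.} The ratio
$(1-m_k(F_t))/(1-m_1(F_t))$ is continuous in $t$. It tends to $1$ as
$t\downarrow0$ and equals $(1-\bar\eta)/(1-\mu)$ at $t_\mu$. Choose
$t\in(0,t_\mu)$ at which it equals $(1-\eta)/(1-\mu)$, and define $\phi\in(0,1)$
by $1-\phi=(1-\mu)/(1-m_1(F_t))$. The distribution $F^*$ of $\phi+(1-\phi)v$,
with $v\sim F_t$, then belongs to $\mathcal F$.

\medskip\noindent\textit{$F^*$ minimizes optimal revenue.} Choose a nontrivial
linear combination $\Delta$ of $B_1',B_2',B_k'$ with
\[
\int_t^1\Delta(q)\,dq=\int_t^1\Delta(q)\,\frac{dq}q=0.
\]
Since $\Delta$ is orthogonal on $(t,1)$ to $1/q-1/q_0$ for every $q_0>0$, it
changes sign at least twice there. By \eqref{e:B} and Descartes' rule of signs,
it has exactly two zeros in $(0,1)$ and its coefficients alternate in sign.
Normalize it as $\Delta=\lambda B_1'-B_2'+\gamma B_k'$ with $\lambda,\gamma>0$.
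Its signs on $(0,1)$ are then $+,-,+$. Let
\[
W(\tau):=-\int_0^1\frac{\min\{q,\tau\}}q\,\Delta(q)\,dq.
\]
Then $W''(\tau)=\Delta(\tau)/\tau$, $W'(t)=W'(1)=0$, and $W(t)=W(1)$. Thus $W$
decreases on $(0,t)$, then increases, then decreases. Its minimum is
$W(t)=W(1)<W(0)=0$.

For any $F$, we can write $\widehat J(q)=\int\min\{q,\tau\}\,d\pi(\tau)$, where
$\pi$ is a nonnegative measure on $(0,1]$ with mass at most $1$. By
\eqref{e:myerson} and $J\le\widehat J$,
\[
\OPT(F)-\lambda m_1(F)-\gamma m_k(F)\ge\int W\,d\pi\ge W(t).
\]
Both inequalities bind at $F^*$, for which $J=\widehat J$ and
$\pi=(1-\phi)\delta_t+\phi\delta_1$. Hence
$\RB(\mathcal F)=\OPT(F^*)=m_2(F^*)$.

\medskip\noindent\textit{No SPA-RR attains this value.} The support of $F^*$ is
$[a,1]$, where $a=\phi+(1-\phi)t$. By \eqref{e:rhoprime} and $\phi>0$, the
revenue $\rho(\cdot,F^*)$ strictly decreases on $[a,1]$. An SPA-RR that attains
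the benchmark must therefore use only reserves in $[0,a]$. It then earns
$m_2(F)$ whenever $F$ is supported in $[a,1]$. By linear independence, there is
a smooth $\zeta$ with compact support in $(t,1)$ such that
$\int\zeta B_1'=\int\zeta B_k'=0$ and $\int\zeta B_2'<0$. Add a small positive
multiple of $\zeta$ to the function $Q$ of $F^*$, whose derivative is negative
on $(t,1)$. The result is a feasible distribution on $[a,1]$ under which the
auction earns less than $m_2(F^*)$. \qed

\subsection{Proof of Theorem~\ref{t:fail}}\label{a:fail}

We first analyze a limiting pricing problem and then return to $n$ bidders.

\medskip\noindent\textbf{Step 1: Construct the limiting tail.}

Let $d:=|K|\ge2$, and let $\mathcal P$ be the span of the monomials $u^i$,
$i\in K$. By Descartes' rule, the derivative of a nonzero member of $\mathcal P$
has at most $d-1$ positive zeros, counted with multiplicity. If it has $d-1$,
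all $d$ coefficients are nonzero.

Put $N:=\lfloor(d-1)/2\rfloor$. Let $\alpha_j:=2j$ for $1\le j\le N+1$, except
that $\alpha_1:=0$ when $d$ is odd. Let $\beta_j:=2j+1$ for $j\le N$, and
$\beta_{N+1}:=\infty$. The $d-1$ linear conditions
\begin{equation}\label{e:P}
P(\alpha_j)=P(\beta_j)\ \text{ for }j\le N,\qquad
P'(\alpha_j)=0\ \text{ whenever }\alpha_j>0
\end{equation}
have a nonzero solution $P\in\mathcal P$. For any solution, Rolle's theorem
supplies a zero of the derivative in each $(\alpha_j,\beta_j)$, $j\le N$, which
makes $d-1$ positive zeros in all. For a nonzero solution these are simple, and
there are no others. Choose the sign of $P$ so that the coefficient of
$u^{\max K}$ is negative. The positive $\alpha_j$ are then its local maxima. The
running maximum $\widehat P(u):=\max_{[0,u]}P$ equals $P(\alpha_j)$ on
$[\alpha_j,\beta_j)$. Elsewhere it equals $P$ and strictly increases.

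For $x\in(0,1]$, define
\[
\sigma^*(x):=
\begin{cases}
\alpha_j,&\text{if }1/x\in[\alpha_j,\beta_j)\text{ for some }j,\\
1/x,&\text{otherwise},
\end{cases}
\qquad c_i:=\int_0^1\sigma^*(x)^i\,dx\quad(i\in K).
\]
Then $P(\sigma^*(x))=\widehat P(1/x)$ and $x\sigma^*(x)\le1$. The set
$C:=\{x:x\sigma^*(x)=1\}$ consists of the intervals
$[1/\alpha_{j+1},1/\beta_j]$ for $j\le N$, together with $[1/2,1]$ when $d$ is
even. Fix a nondegenerate compact interval $I$ in the interior $C^\circ$ of $C$
in $\mathbb R$. Let $\Sigma$ be the set of bounded, nonnegative, nonincreasing,
left-continuous functions $\sigma$ on $(0,1]$ that are $C^1$ with negative
derivative on $I$ and satisfy $\int\sigma^i=c_i$ for all $i\in K$. We set
$x\sigma(x)=0$ at $x=0$.

\medskip\noindent\textbf{Step 2: Rule out an optimal random price.}

\begin{claim}\label{cl:price}
No distribution $H$ on $[0,1]$ satisfies $\int x\sigma(x)\,dH(x)\ge1$ for all
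$\sigma\in\Sigma$.
\end{claim}

\begin{proof}[Proof of Claim~\ref{cl:price}]
Suppose that $H$ does. Taking $\sigma=\sigma^*$ shows that $H(C)=1$. By linear
independence, there are smooth functions $\zeta_j$, $j\in K$, supported in the
interior of $I$, with $\int ix^{1-i}\zeta_j(x)\,dx=\mathbf 1\{i=j\}$ for
$i\in K$. Define
\[
\widetilde P(u):=\sum_{i\in K}u^i\int x\zeta_i(x)\,dH(x).
\]

We use perturbations $\sigma_\delta$ of $\sigma^*$, for small $\delta>0$, that
are uniformly bounded, nonnegative, nonincreasing, and left-continuous. Each is
either $\sigma^*+\delta\zeta$ with $\zeta$ smooth and compactly supported in
$C^\circ$, or agrees with $\sigma^*$ near $I$ and satisfies
$\|\sigma_\delta-\sigma^*\|_1=O(\delta)$. In both cases, the implicit function
theorem provides
\[
y_i=-\int\bigl(\sigma_\delta^i-(\sigma^*)^i\bigr)dx+O(\delta^2),\qquad i\in K,
\]
such that $\sigma_\delta+\sum_iy_i\zeta_i\in\Sigma$. The hypothesis on $H$
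therefore gives
\begin{equation}\label{e:var}
\int x(\sigma_\delta-\sigma^*)\,dH\ge
\int_0^1\bigl[\widetilde P(\sigma_\delta)-\widetilde P(\sigma^*)\bigr]dx
+O(\delta^2).
\end{equation}

\noindent\textit{The interior of $C$.} Using $\sigma^*\pm\delta\zeta$ in
\eqref{e:var} shows that
\begin{equation}\label{e:density}
x\,dH(x)=\widetilde P'(1/x)\,dx\qquad\text{on }C^\circ.
\end{equation}
In particular, $\widetilde P'(1/x)\ge0$ on $C$.

\medskip\noindent\textit{A left endpoint $w=1/\alpha_j$.} Replace $\sigma^*$ by
$\min\{\alpha_j+\delta,1/x\}$ on $(1/\beta_j,w]$. The left side of \eqref{e:var}
is zero, so $\widetilde P'(\alpha_j)\le0$. Hence $\widetilde P'(\alpha_j)=0$.
Next, replace $\sigma^*$ by $\min\{\sigma^*,\alpha_j-\delta\}$ on
$(1/\beta_j,1]$. The left side is at most $-\delta wH(\{w\})$, and the right
side is $O(\delta^2)$. So $H$ has no atom at $w$.

\medskip\noindent\textit{A right endpoint $w=1/\beta_j$, $j\le N$.} Replacing
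$\sigma^*$ by $\beta_j$ on $(w,w+\delta]$ gives
$\widetilde P(\beta_j)\le\widetilde P(\alpha_j)$. Replacing it by $\alpha_j$ on
$(w-\delta,w]$ gives
\[
(\beta_j-\alpha_j)\int_{(w-\delta,w]}x\,dH
\le\delta\bigl[\widetilde P(\beta_j)-\widetilde P(\alpha_j)\bigr]+O(\delta^2).
\]
So $H$ has no atom at $w$, and by \eqref{e:density},
\[
0\le(\beta_j-\alpha_j)\widetilde P'(\beta_j)
\le\widetilde P(\beta_j)-\widetilde P(\alpha_j)\le0.
\]

\noindent\textit{The endpoint $1$, when $d$ is even.} Replacing $\sigma^*$ by
$0$ on $(1-\delta,1]$ shows in the same way that $H$ has no atom at $1$ and that
$\widetilde P'(1)\le\widetilde P(1)$.

\medskip
It follows that $H(C^\circ)=1$, so $\widetilde P\ne0$ by \eqref{e:density}.
Moreover, $\widetilde P$ satisfies \eqref{e:P}. If $d\ge3$, then $N\ge1$, and
$\beta_1$ is a $d$th positive zero of $\widetilde P'$. This is impossible. If
$d=2$, then $K=\{j,k\}$ with $2\le j<k$. Since $\widetilde P'(2)=0$ and
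$\widetilde P'\ge0$ on $[1,2]$, the polynomial $\widetilde P$ is a positive
multiple of $u^j/j-2^{j-k}u^k/k$. Then $\widetilde P'(1)-\widetilde P(1)$ is a
positive multiple of
\[
\Bigl(1-\frac1j\Bigr)-2^{j-k}\Bigl(1-\frac1k\Bigr)>0,
\]
which is again a contradiction.
\end{proof}

For the next two steps, take any sequences $\varepsilon_\nu\to0$ of positive
numbers and $m^\nu\in\mathbb R^K$ such that
\begin{equation}\label{e:scale}
\frac{m_i^\nu}{\binom ni\varepsilon_\nu^i}\longrightarrow c_i
\qquad\text{for all }i\in K.
\end{equation}
Write $\mathcal F_\nu:=\mathcal F_K(m^\nu)$. The function
$B_{i,\varepsilon}(u):=B_i(\varepsilon u)/[\binom ni\varepsilon^i]$ is a
polynomial in $(\varepsilon,u)$, equal to $u^i$ at $\varepsilon=0$.

\medskip\noindent\textbf{Step 3: Bound the maxmin DIC revenue.}

Fix $\sigma\in\Sigma$. The functions $\sigma^{i-1}$, $i\in K$, are linearly
independent on $I$. By the implicit function theorem, for large $\nu$ we can add
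to $\sigma$ a smooth function, supported in the interior of $I$ and tending to
zero in $C^1$, so that the result $\sigma_\nu$ satisfies
\[
\int_0^1B_{i,\varepsilon_\nu}(\sigma_\nu)\,dx
=\frac{m_i^\nu}{\binom ni\varepsilon_\nu^i}\qquad\text{for all }i\in K.
\]
For large $\nu$, $\varepsilon_\nu\sigma_\nu$ is thus the tail on $(0,1]$ of a
member of $\mathcal F_\nu$. In particular, $\mathcal F_\nu$ is nonempty.

Consider $M\in\mathcal D$. Let $A_i(x)$ be bidder $i$'s allocation when she
reports $x$ and all others report zero. It is nondecreasing, so there is a CDF
$H_i\ge A_i$ on $[0,1]$ that equals $A_i$ almost everywhere. By the envelope
formula and individual rationality, her payment at that profile is at most
\[
xA_i(x)-\int_0^xA_i(r)\,dr\le\int_{[0,x]}r\,dH_i(r).
\]
Individual rationality also implies that bidders with value zero pay at most
zero, and that total payments never exceed $1$. With $H_M:=\frac1n\sum_iH_i$,
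every $F$ therefore satisfies
\begin{equation}\label{e:thin}
\Rev(M,F)\le n\int xS(x)\,dH_M(x)+\binom n2S(0^+)^2.
\end{equation}

Suppose that $\limsup_\nu\RD(\mathcal F_\nu)/(n\varepsilon_\nu)\ge1$. Along a
subsequence, choose mechanisms $M_\nu$ that guarantee $(1-o(1))n\varepsilon_\nu$
and satisfy $H_{M_\nu}\to H$. For $\sigma\in\Sigma$, apply \eqref{e:thin} to the
tail $\varepsilon_\nu\sigma_\nu$. Since $\sigma_\nu\to\sigma$ uniformly and
$x\sigma(x)$ is bounded and upper semicontinuous, we obtain
$\int x\sigma\,dH\ge1$. This contradicts Claim~\ref{cl:price}. Hence
\[
\limsup_\nu\frac{\RD(\mathcal F_\nu)}{n\varepsilon_\nu}<1.
\]

\medskip\noindent\textbf{Step 4: Bound the minmax BIC revenue.}

Write $P(u)=\sum_{i\in K}\lambda_iu^i$ and $k:=\max K$, so that $\lambda_k<0$.
Let $P_\nu:=\sum_i\lambda_iB_{i,\varepsilon_\nu}$. Then $P_\nu\to P$ locally
uniformly. Since $q^i\le B_i(q)\le\binom niq^i$, we have, for
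$0\le u\le1/\varepsilon_\nu$,
\[
P_\nu(u)\le\sum_{i\in K,\,i<k}|\lambda_i|u^i-|\lambda_k|\,u^k\Big/\binom nk.
\]
The right side is bounded above on $[0,\infty)$ and does not depend on $\nu$.

Suppose that, along a subsequence, some $F_\nu\in\mathcal F_\nu$ with tail
$S_\nu$ satisfies $\OPT(F_\nu)\le\kappa n\varepsilon_\nu$ for a fixed
$\kappa\in(0,1)$. Posting the price $x$ earns $xB_1(S_\nu(x))$, so
$\limsup_\nu S_\nu(x)/\varepsilon_\nu\le\kappa/x$ for every $x>0$. By
\eqref{e:scale} and Fatou's lemma,
\[
\int_0^1\widehat P(1/x)\,dx=\sum_{i\in K}\lambda_ic_i
=\lim_\nu\int_0^1P_\nu\Bigl(\frac{S_\nu(x)}{\varepsilon_\nu}\Bigr)dx
\le\int_0^1\widehat P(\kappa/x)\,dx.
\]
But $\widehat P(\kappa/x)\le\widehat P(1/x)$ everywhere, with strict inequality
on $C^\circ$. This contradiction shows that
\[
\liminf_\nu\frac{\RB(\mathcal F_\nu)}{n\varepsilon_\nu}\ge1.
\]

\medskip\noindent\textbf{Step 5: Obtain an open set of data.}

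For $\delta>0$, let $O_\delta$ be the set of $m\in\mathbb R^K$ such that, for
some $\varepsilon\in(0,\delta)$,
\[
\Bigl|\frac{m_i}{\binom ni\varepsilon^i}-c_i\Bigr|<\delta
\qquad\text{for all }i\in K.
\]
This set is open and nonempty. Suppose that for every $\nu$ some
$m^\nu\in O_{1/\nu}$ were infeasible or violated the conclusion of the theorem
with $\delta=1/\nu$. These data would satisfy \eqref{e:scale} and contradict
Steps 3 and 4. The theorem therefore holds on $O_\delta$ for some $\delta>0$.
\qed

\begin{thebibliography}{99}

\bibitem[Anunrojwong(2027)]{anun}
Anunrojwong, J. (2027). Robust multi-unit auctions. arXiv:2612.43099.

\bibitem[Anunrojwong et~al.(2022)]{abb1}
Anunrojwong, J., Balseiro, S.~R., and Besbes, O. (2022). On the robustness of
second-price auctions in prior-independent mechanism design. arXiv:2204.10478.

\bibitem[Anunrojwong et~al.(2023)]{abb2}
Anunrojwong, J., Balseiro, S.~R., and Besbes, O. (2023). Robust auction design
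with support information. arXiv:2305.09065.

\bibitem[Bachrach et~al.(2026)]{bctyz}
Bachrach, N., Chen, Y.-C., Talgam-Cohen, I., Yang, X., and Zhang, W. (2026).
Revenue guarantee equivalence between dominant-strategy and Bayesian mechanisms.
arXiv:2610.29208.

\bibitem[Bachrach and Talgam-Cohen(2022)]{bt}
Bachrach, N. and Talgam-Cohen, I. (2022). Distributional robustness: From
pricing to auctions. arXiv:2205.09008.

\bibitem[Bulow and Roberts(1989)]{br}
Bulow, J. and Roberts, J. (1989). The simple economics of optimal auctions.
\textit{Journal of Political Economy}, 97:1060--1090.

\bibitem[Carrasco et~al.(2018)]{carrasco}
Carrasco, V., Farinha Luz, V., Kos, N., Messner, M., Monteiro, P., and Moreira,
H. (2018). Optimal selling mechanisms under moment conditions. \textit{Journal
of Economic Theory}, 177:245--279.

\bibitem[Chen and Yang(2020)]{cy}
Chen, Y.-C. and Yang, X. (2020). Information design in optimal auctions.
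arXiv:2010.08990.

\bibitem[Fan(1953)]{fan}
Fan, K. (1953). Minimax theorems. \textit{Proceedings of the National Academy of
Sciences}, 39:42--47.

\bibitem[Monteiro and Svaiter(2010)]{ms}
Monteiro, P.~K. and Svaiter, B.~F. (2010). Optimal auction with a general
distribution: Virtual valuation without densities. \textit{Journal of
Mathematical Economics}, 46:21--31.

\bibitem[Myerson(1981)]{myerson}
Myerson, R.~B. (1981). Optimal auction design. \textit{Mathematics of Operations
Research}, 6:58--73.

\bibitem[Suzdaltsev(2020)]{suz}
Suzdaltsev, A. (2020). Distributionally robust pricing in independent private
value auctions. arXiv:2008.01618.

\bibitem[Tang and Wang(2026)]{tw}
Tang, Z.~G. and Wang, S. (2026). Robust mechanism design with anonymous
information. arXiv:2602.20429.

\end{thebibliography}
\end{document}
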